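\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Criticality without tuning in a two-dimensional kinematic model of retinal waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a kinematic model of stage II retinal waves on the infinite plane, started at rest. Noise starts waves at a constant rate in recovered tissue, fronts move at constant speed and annihilate when they meet, and every burst opens a fixed refractory period. We prove that this model becomes critical, in the sense of percolation, for all values of its parameters. As time tends to infinity outside a set of density zero, the probability that a point lies in an unbounded bursting region tends to zero. The probability that it lies in a bounded one of diameter at least $L$ is asymptotically at least a constant times $1/L$, so the mean area of these regions diverges. The main step is a Mermin--Wagner theorem for time translations, which shows that the model has no global rhythm. In one dimension the time-averaged tail is exponential. We do not obtain a matching upper bound in two dimensions, and the model has no conduction block.
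\end{abstract}

\section{Introduction}

Before it responds to light, the retina produces spontaneous waves of activity which help to wire the visual system. During stage II of development they are carried by starburst amacrine cells (SACs), coupled through acetylcholine. Hennig et al.\ \cite{hennig} proposed that this network operates at a percolation threshold, so that its activity has no characteristic size (see also \cite{lansdell}). This proposal raises a difficulty. A threshold is a single value of the coupling, whereas the cholinergic coupling falls steadily during development \cite{zheng}. How could the retina remain critical?

Cessac and Matzakou-Karvouniari \cite{cessac} examined this question in a conductance-based model. Their simulations were one-dimensional. They found no clear power law, and at strong coupling they found an almost periodic global activity. They asked whether two dimensions would behave differently, and whether criticality could hold on a whole interval of couplings with no mechanism other than the cycle of bursting and recovery. They stressed that the objects to study are the \emph{connected} regions of activity, and they noted an analogy with Kardar--Parisi--Zhang (KPZ) growth.

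In the present paper we answer both questions positively for a kinematic idealization of their strong coupling regime. In the plane, whatever the wave speed, the noise level and the refractory period, the connected bursting regions become critical: the percolation probability vanishes, and the tail of the bounded regions is at least a power law. In planar Bernoulli percolation these two properties hold together only at the threshold. The model has no conserved energy, no plasticity and no separation of time scales. For the usual avalanche models, criticality is not expected without such ingredients \cite{bonachela}.

The reason is geometric. The times of the $n$-th burst form a surface above the retina, and the bursting regions are bands between contour lines of these surfaces. Planar topology forces long contour lines to exist. If the retina had a global rhythm, they could be confined to a brief part of each cycle, as in a sweep through a threshold \cite{sornette}. Our main task is to prove that it has none.

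Several parts of this picture are known at a physical level. Chialvo, Cecchi and Magnasco \cite{chialvo} simulated a kinematic model of this kind on a line. Excitable media have been compared with crystal growth \cite{cartwright}, and our surfaces are those of the polynuclear growth model \cite{prahofer}, a standard KPZ model with no known exact solution in two space dimensions. Contour lines of rough surfaces have been studied by scaling arguments \cite{kondev}, and clusters of KPZ surfaces by simulation \cite{almeida}. Grinstein et al.\ \cite{grinstein} argued that roughening destroys collective oscillations in two dimensions. The proofs of absence of oscillations that we know are one-dimensional \cite{mountford}, or rely on reversibility or an explicit stationary measure, as in \cite{jahnel}. None of these is available here.

Our proof follows the history of a burst backwards over $k$ cycles. If the ancestor of the burst is within distance of order $\sqrt k$, we shift the burst time by a small change of the noise. This is the Mermin--Wagner idea \cite{mermin}, related to fluctuation bounds in first-passage percolation \cite{wehr,newman}. If the ancestor is further away, we shift the burst time by a Lorentz symmetry of the model, known from random causal orders \cite{bollobas}. An exact symmetry and a change of the noise were also combined in \cite{dembin}, to bound the fluctuations of minimal surfaces. Here the two arguments are joined into a statement of approximate invariance, which needs no information on where the ancestor actually is.

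Section \ref{sec:model} defines the model and states the results. Section \ref{sec:paths} describes the histories of bursts. Section \ref{sec:phase} proves that the global phase is lost, and section \ref{sec:cons} draws the consequences for connected regions.

\section{Stage II retinal waves in the plane}\label{sec:model}

\subsection{From biophysics to kinematics}

We keep one parameter for each of the three mechanisms analysed in \cite{cessac}.
\begin{enumerate}[(1)]
\item \textbf{Initiation.} A recovered SAC is close to a bifurcation and noise can make it burst. We let recovered tissue start waves at rate $\lambda$ per unit area.
\item \textbf{Propagation.} Above a threshold value of the cholinergic conductance $g_A$, a bursting cell recruits its recovered neighbours. We let fronts move at a constant isotropic speed $c$, which stands for the speed $c(g_A)$ computed in \cite{cessac}.
\item \textbf{Recovery.} A burst lasts for a time $b$ and triggers a slow after-hyperpolarization. We let the tissue be inexcitable for a time $\theta\ge b$ after the onset of the burst.
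\end{enumerate}
This describes the regime, called III in \cite{cessac}, where waves end by colliding. It is a modelling choice, and we do not derive it from the conductance equations.

\subsection{The model}

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of intensity $\lambda$ on $\R^2\times(0,\infty)$, called \emph{layers}. A point $(y,\xi)\in\Pi_n$ is a noise kick at $y$, occurring a time $\xi$ after $y$ has become ready for its $n$-th burst. The onset of the $n$-th burst at $x$ is
\begin{equation}\label{eq:model}
t_n(x)=\min_{(y,\xi)\in\Pi_n}\Big[t_{n-1}(y)+\theta+\xi+\frac{|x-y|}{c}\Big],\qquad t_0\equiv-\theta .
\end{equation}
Thus the whole retina is recovered at time $0$. Each $t_n$ is $1/c$-Lipschitz, so $t_n>t_{n-1}+\theta$ everywhere and a front never catches up with refractory tissue. Kicks at points already reached by a front do not affect the minimum.

The bursting set at time $t$ is
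\[
\cA_t=\bigcup_{n\ge1}\{x:\ t-b\le t_n(x)\le t\}.
\]
These bands are closed and disjoint, and only those with $n\le1+t/\theta$ can be nonempty. Each connected component of $\cA_t$ therefore lies in a single band. We call $\cC_t$ the component containing the origin, which is empty if $0\notin\cA_t$. We write $|\cdot|$ for Lebesgue measure and $Q_L$ for the centred square of side $L$.

\subsection{Main results}

Let $\kappa\in(0,\infty)$ be the universal constant of Lemma \ref{lem:flat} below, and set
\[
\rho=\frac{b}{\theta+\kappa\,(\lambda c^2)^{-1/3}}.
\]
The denominator is the mean interval between bursts.

\begin{theorem}[Criticality]\label{thm:crit}
Let $c,\lambda,\theta>0$ and $0<b\le\theta$. There is a deterministic set $\mathcal T\subset[0,\infty)$, with $|\mathcal T\cap[0,\tau]|/\tau\to1$, such that as $t\to\infty$ in $\mathcal T$:
\begin{enumerate}[(i)]
\item $\Prob(0\in\cA_t)\to\rho$;
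\item $\Prob(\cC_t\text{ is unbounded})\to0$;
\item for every $L\ge cb$ and every $S\ge(cb)^2$,
\begin{align*}
\liminf\Prob(L\le\diam\cC_t<\infty)&\ge\frac{\rho\,cb}{16\,L},\\
\liminf\Prob(\cC_t\text{ is bounded},\ |\cC_t|\ge S)&\ge\frac{\rho\,(cb)^2}{32\,S}.
\end{align*}
\end{enumerate}
In particular $\E\big[|\cC_t|\,;\ \cC_t\text{ is bounded}\big]\to\infty$.
\end{theorem}

The density $\rho$ can be anywhere in $(0,1)$. The bursting set has an infinite mean cluster size even when it covers a tiny fraction of the retina. Taking $b=\theta$, the inexcitable set fails to percolate in the limit even when it covers almost all of it.

\begin{theorem}[No global rhythm]\label{thm:rhythm}
For the same parameters,
\[
\lim_{L\to\infty}\ \limsup_{\tau\to\infty}\ \frac1\tau\int_0^\tau\E\Big|\frac{|\cA_t\cap Q_L|}{L^2}-\rho\Big|\,dt=0 .
\]
\end{theorem}

This holds even when $\theta$ is much longer than the waiting time $(\lambda c^2)^{-1/3}$, so that each point bursts almost periodically.

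\begin{proposition}[One dimension]\label{prop:1d}
For the model \eqref{eq:model} on $\R$, there is a constant $C$, depending on the parameters, such that $\tau^{-1}\int_0^\tau\Prob(\diam\cC_t\ge L)\,dt\le Ce^{-L/C}$ for all $L>0$ and $\tau\ge\theta$.
\end{proposition}

\section{From single bursts to their histories}\label{sec:paths}

We measure time in units of $(\lambda c^2)^{-1/3}$ and length in units of $(c/\lambda)^{1/3}$, so that $c=\lambda=1$. The surfaces $T_n=t_n-(n-1)\theta$ satisfy
\[
T_0=0,\qquad T_n(x)=\min_{(y,\xi)\in\Pi_n}\big[T_{n-1}(y)+\xi+|x-y|\big].
\]
They are $1$-Lipschitz, and their law is invariant under isometries of the plane. Consequently
\begin{equation}\label{eq:incr}
0<T_n(x)-T_{n-1}(x)\le\min_{(y,\xi)\in\Pi_n}\big[\xi+2|x-y|\big],
\end{equation}
and the right side exceeds $s$ with probability $e^{-\pi s^3/12}$.

We write $\cF_n=\sigma(\Pi_1,\dots,\Pi_n)$, and $\avg$ for an average with respect to the uniform measure. For a sequence $a_n$ we set
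\[
\av{a_n}=\limsup_{N\to\infty}\frac1N\sum_{n\le N}a_n .
\]

\subsection{Paths}

Fix $n\ge k$. A \emph{$k$-path} from $y_0$ is a sequence $(y_i,\xi_i)\in\Pi_{n+1-i}$, $1\le i\le k$. Its \emph{cost} is $\sum_i(\xi_i+|y_i-y_{i-1}|)$. Iterating the recursion shows that $T_n(y_0)$ is the minimum over $k$-paths of the cost plus $T_{n-k}(y_k)$. By independence of the layers, for $\beta>0$,
\begin{equation}\label{eq:count}
\E\sum_{k\text{-paths}}e^{-\beta\,\mathrm{cost}}=(2\pi/\beta^3)^k .
\end{equation}
Thus finitely many paths have cost below any given bound, and the minimum is attained. The optimal path is almost surely unique, because the waiting times $\xi_i$ have continuous laws. Its first $j$ steps form the optimal $j$-path. We call $y_k$ the $k$-th \emph{ancestor}.

\subsection{Lorentz invariance}

Order $\R^2\times\R$ by $(z,s)\preceq(z',s')$ if $s'-s\ge|z'-z|$. The \emph{future} of a set consists of the points that lie above one of its elements in this order. For a unit vector $e$, the boost $\Lambda_\delta(z,s)=(z_\delta,s_\delta)$ fixes the component of $z$ orthogonal to $e$ and satisfies
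\[
z_\delta\cdot e=(z\cdot e)\cosh\delta+s\sinh\delta,\qquad s_\delta=s\cosh\delta+(z\cdot e)\sinh\delta .
\]
It preserves volume and the order.

Let $\Sigma\subset\R^2\times\R$ be finite and nonempty. For $(z_0,s_0)\in\Sigma$, a $k$-path from $z_0$ has \emph{endpoint} $(y_k,s_0+\text{cost})$. Let $D_k(\Sigma)$ be the set of minimal endpoints for $\preceq$.

\begin{lemma}\label{lem:lorentz}
The sets $\Lambda_\delta D_k(\Sigma)$ and $D_k(\Lambda_\delta\Sigma)$ have the same law.
\end{lemma}

\begin{proof}
Let $U_k$ be the future of $D_k(\Sigma)$, and $U_0$ the future of $\Sigma$. Each $U_k$ is the epigraph of a $1$-Lipschitz function $w_k$. The set $U_k$ is the future of the points $(y,w_{k-1}(y)+\xi)$, where $(y,\xi)$ runs over the $k$-th layer used. Given $U_{k-1}$, these points form a Poisson process of unit intensity in $U_{k-1}$. This description involves only volume and the order, so it commutes in law with $\Lambda_\delta$. Finally, $D_k(\Sigma)$ is the set of minimal elements of $U_k$.
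\end{proof}

\subsection{The mean period and the absence of large slopes}

We say that $f$ is \emph{$(\eta,\ell)$-flat at $x$} if $|f(y)-f(x)|\le\eta|y-x|+\ell$ for all $y$.

\begin{lemma}\label{lem:flat}
Let $\mu_n=\E\,T_n(0)$.
\begin{enumerate}[(a)]
\item $\mu_n/n$ converges to some $\kappa\in(0,\infty)$.
\item $\av{\E|T_{n+k}(0)-T_n(0)-k\kappa|}=o(k)$ as $k\to\infty$.
\item For each $\eta>0$ there is $\ell$ with $\av{\Prob(T_n\text{ is not $(\eta,\ell)$-flat at }0)}\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cheapest path through the last $m$ layers is independent of $T_n$, which gives $\mu_{n+m}\le\mu_n+\mu_m$. So the limit exists, and it is finite by \eqref{eq:incr}. Taking $\beta=1/\alpha$ in \eqref{eq:count} gives $\Prob(T_n(0)\le\alpha n)\le(2\pi\mathrm e\alpha^3)^n$, so it is positive. We note that
\begin{equation}\label{eq:cesaro}
\frac1N\sum_{n\le N}(\mu_{n+k}-\mu_n)\longrightarrow k\kappa .
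\end{equation}

(b) By rotation invariance, the point of $D_m(\{0\})$ with the least time coordinate has mean $(0,\mu_m)$. By Lemma \ref{lem:lorentz}, the point whose image under $\Lambda_\delta^{-1}$ has the least time coordinate has mean $(\mu_m\sinh\delta\,e,\ \mu_m\cosh\delta)$. Concatenate $j$ paths chosen by this rule in $j$ successive blocks of $m$ layers. The endpoint $(z,s)$ is a sum of $j$ independent, identically distributed vectors. With $y=j\mu_m\sinh\delta\,e$ and $R=s+|z-y|$, we get
\begin{equation}\label{eq:concat}
T_{n+jm}(0)\le R+T_n(y).
\end{equation}
Here $R$ is independent of $T_n$, its law does not depend on $n$, and $R/j\to\mu_m\cosh\delta$ in $L^1$ as $j\to\infty$.

Take $\delta=0$ and $j=\lceil k/m\rceil$. Letting $k\to\infty$ and then $m\to\infty$ gives $\sup_n\E(T_{n+k}(0)-T_n(0)-k\kappa)^+=o(k)$. Together with \eqref{eq:cesaro}, this proves (b).

(c) Take $\delta>0$. Use \eqref{eq:concat} with $e$ or with $-e$, according to which of $T_n(\pm y)$ is smaller. Taking expectations,
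\[
\mu_{n+jm}\le\E R+\mu_n-\tfrac12\,\E|T_n(y)-T_n(-y)| .
\]
With $\ell=2|y|$, it follows from \eqref{eq:cesaro} that
\[
\frac1\ell\av{\E|T_n(\ell e)-T_n(0)|}\le\frac{\E R-jm\kappa}{j\mu_m\sinh\delta}.
\]
As $j\to\infty$ and then $m\to\infty$, the right side tends to $\tanh(\delta/2)$. So for any $\eta'>0$ we can find $\ell$ that makes the left side at most $\eta'$.

Choose $J$ unit vectors $e_1,\dots,e_J$ such that every unit vector is within $\eta/2$ of one of them. Apply the maximal ergodic inequality to the stationary sequences $|T_n(i\ell e_j)-T_n((i-1)\ell e_j)|$, $i\ge1$. Outside an event whose probability $\pi_n$ satisfies $\av{\pi_n}\le2J\eta'/\eta$, we have
\[
|T_n(i\ell e_j)-T_n(0)|\le i\ell\eta/2\qquad\text{for all }i,j.
\]
Every $y$ is within $\eta|y|/2+\ell$ of a point $i\ell e_j$ with $i\ell\le|y|$. As $T_n$ is $1$-Lipschitz, it is then $(\eta,\ell)$-flat at $0$. Take $\eta'=\eta^2/(2J)$.
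\end{proof}

\section{The loss of the global phase}\label{sec:phase}

For a finite nonempty $\Sigma\subset\R^2\times\R$, set
\[
F_n(x)=\min_{(z,s)\in\Sigma}\big[s+T_n(x+z)\big].
\]
The case $\Sigma=\{0\}$ gives $T_n$ itself. General $\Sigma$ will give access to the shape of $T_n$. The next proposition says that the values of $F_n$ over a large patch have a distribution that is nearly invariant under time shifts.

\begin{proposition}\label{prop:smooth}
For every $\Sigma$ and every $\varphi\in C_c^\infty(\R)$,
\[
\lim_{L\to\infty}\Big\langle\,\E\int_\R\Big|\avg_{x\in Q_L}\varphi'(F_n(x)-t)\Big|\,dt\,\Big\rangle=0 .
\]
\end{proposition}

\subsection{The setting}

We may assume that $\varphi,\varphi',\varphi''$ have $L^1$ norm at most $1$. After a time translation, $\Sigma$ lies in the open cone $\{|z|<s\}$. Moving its points by at most $\zeta$ changes $F_n$, and hence the integral, by at most $2\zeta$. We may therefore replace each point by an independent uniform point of a small ball around it, contained in the cone, and put the average $\E_\Sigma$ inside the absolute value. From now on $\Sigma$ is random in this way, independently of the layers. All endpoints satisfy $|z|\le s$.

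Fix a small $\ep>0$, set $\eta=\ep^3$, and take $\ell$ from Lemma \ref{lem:flat}(c). \emph{Flat} means $(\eta,\ell)$-flat. In this section $C$ and the constants in $O(\cdot)$ are absolute. We take $k_0\ge\ell^2$ large, depending on $\ep$ and on the law of $\Sigma$.

Consider the optimal path for $F_n(x)$. Let $\xi_k(x)$ be its $k$-th waiting time and $x+Z_k(x)$ its $k$-th ancestor. Since $T_{n-k}$ is $1$-Lipschitz,
\begin{equation}\label{eq:dual}
F_n(x)=\min_{(z,s)\in D}\big[s+T_{n-k}(x+z)\big],
\end{equation}
where $D$ is the set $D_k(\Sigma)$ built from the layers translated by $-x$. This set is independent of $\cF_{n-k}$, and its law does not depend on $x$. The minimizer is unique, and its space coordinate is $Z_k(x)$.

Set $m_k(x)=F_n(x)-T_{n-k}(x)\ge0$. By \eqref{eq:incr},
\begin{equation}\label{eq:m}
\E[m_k(x)\mid\cF_{n-k}]\le Ck\qquad(k\ge k_0).
\end{equation}
If $T_{n-k}$ is flat at $x$, the minimizer in \eqref{eq:dual} satisfies
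\begin{equation}\label{eq:s}
s\le2m_k(x)+2\ell .
\end{equation}

To separate distant from nearby ancestors, let $\upsilon(a)=\min(1,(a-1)^+)$ and
\[
r_k=\ep^{-5}\sqrt k,\qquad u_k(z)=\avg_{|e|=1}\upsilon\Big(\frac{|z\cdot e|}{r_k}\Big),\qquad \chi_k(z)=(1-u_k(z))\,\mathbf 1_{|z|\le r_k/\ep}.
\]
For a uniform unit vector $e$ we have $\Prob(|z\cdot e|<a|z|)\le a$. Hence
\begin{equation}\label{eq:partition}
1-2\ep\le u_k+\chi_k\le1 .
\end{equation}
A \emph{test function} is a function $g\in C^2(\R)$ with $|g|,|g'|,|g''|\le1$. Our aim is to show that $g'(F_n(x))$ has a small mean, once averaged over $x$.

\subsection{Distant ancestors}

We begin with a deterministic fact. Where an almost concave function is steep, its values are spread evenly.

\begin{lemma}\label{lem:osc}
Let $W\subset[0,\delta_0]$ be measurable and let $r>0$. Let $F$ and $p$ be bounded measurable functions on $W$ such that
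\begin{equation}\label{eq:concave}
F(\delta')-F(\delta)\le(\delta'-\delta)\,p(\delta)+\ep^2|\delta'-\delta|\,(|p(\delta)|+r)
\end{equation}
for all $\delta,\delta'\in W$. Then, for every test function $g$,
\[
\Big|\int_Wg'(F)\,\upsilon(|p|/r)\,d\delta\Big|\le C\Big(\ep\delta_0+|[0,\delta_0]\setminus W|+\frac1{\ep^3r}\Big).
\]
\end{lemma}

\begin{proof}
Reversing the interval changes the sign of $p$, so it suffices to treat the part where $p>r$. Add \eqref{eq:concave} to the same inequality with $\delta$ and $\delta'$ exchanged. For $\delta<\delta'$ in $W$ with $p(\delta')>r$, this gives $p(\delta)\ge(1-4\ep^2)p(\delta')$.

Let $q(\delta)=\sup\{p(\delta'):\delta'\in W,\ \delta'\ge\delta\}$, and $q_j=r(1+\ep^2)^j$ for $j\ge0$. As $q$ is nonincreasing, the sets $I_j=\{q_j<q\le q_{j+1}\}$ are intervals, and they cover $\{p>r\}$. On $W\cap I_j$ we have $|p-q_j|\le4\ep^2q_j$. Therefore $\upsilon(|p|/r)=\upsilon(q_j/r)+O(\ep^2)$ on this set, and \eqref{eq:concave}, used in both directions, gives
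\[
|F(\delta')-F(\delta)-q_j(\delta'-\delta)|\le C\ep^2q_j|\delta'-\delta|\qquad(\delta,\delta'\in W\cap I_j).
\]

Cut $I_j$ into pieces $J$ of length $1/(\ep q_j)$ and one shorter remainder. On $J\cap W$, the function $F$ is within $C\ep$ of an affine function $F_J$ of slope $q_j$. Moreover $|\int_Jg'(F_J)|\le2/q_j=2\ep|J|$. So the contribution of $J$ is at most $C\ep|J|+|J\setminus W|$. The remainders have total length at most $\sum_j1/(\ep q_j)\le2/(\ep^3r)$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $k_0\le k\le n$, and let $g$ be an $\cF_{n-k}$-measurable test function. On the event that $T_{n-k}$ is flat at $x_0$,
\[
\Big|\avg_{|x-x_0|\le\sqrt k}\E\big[g'(F_n(x))\,u_k(Z_k(x))\mid\cF_{n-k}\big]\Big|\le C\ep .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_{n-k}$ and write $f=T_{n-k}$. We may take $x_0=0$ and $f(0)=0$. Let $B$ be the disc of radius $\sqrt k$. The statement involves only the law at each single $x$, so we may use one and the same set $D$ in \eqref{eq:dual} for all $x\in B$. Put $m=F_n(0)$, which is then a function of $D$ alone.

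Fix a direction $e$ and let $\delta_0=\ep/\sqrt k$. For $x\in B$, $\delta\in[0,\delta_0]$ and $a=(z,s)\in D$, define
\[
v_a(\delta)=s_\delta+f(x-\delta me+z_\delta),\qquad F(x,\delta)=\min_{a\in D}v_a(\delta).
\]
Let $Z(x,\delta)$ be the value of $z_\delta$ at a minimizer. In words, we boost $D$ and move $x$ back by the distance that the boost moves the relevant endpoints.

\emph{The averaged law hardly depends on $\delta$.} For any measurable $\Psi$ with $|\Psi|\le1$, we claim that
\begin{equation}\label{eq:inv}
\E\avg_{x\in B}\Psi\big(F(x,\delta),Z(x,\delta)\big)=\avg_{x\in B}\E\,\Psi\big(F_n(x),Z_k(x)\big)+O(\ep).
\end{equation}
Removing the translation by $\delta me$ changes the average over $B$ by at most $C\delta_0m/\sqrt k$. By \eqref{eq:m}, this has mean $O(\ep)$. What remains is the problem \eqref{eq:dual} for the set $\Lambda_\delta D$. By Lemma \ref{lem:lorentz}, the total variation distance between the laws of $\Lambda_\delta D$ and $D$ is at most that between the laws of $\Lambda_\delta\Sigma$ and $\Sigma$. The latter is below $\ep$ for $k\ge k_0$, uniformly in $e$, since the points of $\Sigma$ are uniform in fixed balls. This proves \eqref{eq:inv}.

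\emph{$F(x,\cdot)$ is almost concave.} Assume that $m\le k/\ep$, which fails with probability $O(\ep)$. Then $\delta_0m\le\sqrt k$. Since $|z|\le s$, both $|s_\delta-s|$ and $|z_\delta-z|$ are at most $2\delta_0s$. Using also flatness, we obtain for all $a\in D$
\begin{equation}\label{eq:va}
|v_a(\delta)-v_a(0)|\le4\delta_0s+\sqrt k,\qquad|v_a(0)-s|\le\eta|z|+2\sqrt k .
\end{equation}
In particular $|v_a(\delta)-s|\le s/2+3\sqrt k$. Also $|F(x,0)-m|\le\sqrt k$, because $F(\cdot,0)$ is $1$-Lipschitz. So the minimizer at $\delta=0$ has $s\le2m+8\sqrt k$, and therefore $F(x,\delta)\le3m+15\sqrt k$ for all $\delta$.

It follows that a point $a$ which is a minimizer for some $\delta$ has $s\le6m+36\sqrt k$, so that $\delta_0s\le C\sqrt k$. The first inequality of \eqref{eq:va}, applied to $a$ and to the minimizer at $0$, now gives $|v_a(0)-m|\le C\sqrt k$. The second one gives
\[
|s-m|\le\eta|z|+C\sqrt k .
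\]
We have $\partial_\delta s_\delta=z_\delta\cdot e$, and the argument of $f$ in $v_a$ moves with velocity $(s_\delta-m)e$. As $f$ is $1$-Lipschitz, $|v_a'(\delta)-z_\delta\cdot e|\le|s_\delta-m|$ for almost every $\delta$.

Let $a$ be the minimizer at $\delta$, and put $p(\delta)=Z(x,\delta)\cdot e$. The last estimates show that, almost everywhere on $[0,\delta_0]$,
\[
|v_a'-p(\delta)|\le\eta|Z(x,\delta)|+C\sqrt k .
\]
Define $W=\{\delta:\ |p(\delta)|\ge\ep|Z(x,\delta)|\}$. For $\delta\in W$ the right side is at most $\ep^2(|p(\delta)|+r_k)$. Since $F(x,\delta')\le v_a(\delta')$, with equality at $\delta'=\delta$, inequality \eqref{eq:concave} holds with $r=r_k$.

\emph{Conclusion.} We have $1/(\ep^3r_k)=\ep\delta_0$. So Lemma \ref{lem:osc} gives, when $m\le k/\ep$,
\[
\Big|\avg_{\delta\in[0,\delta_0]}g'(F(x,\delta))\,\upsilon(|p(\delta)|/r_k)\Big|\le C\ep+C\avg_{\delta\in[0,\delta_0]}\mathbf 1_{\delta\notin W}.
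\]
Average over $x$, take expectations, and apply \eqref{eq:inv} on both sides:
\begin{multline*}
\Big|\avg_{x\in B}\E\big[g'(F_n(x))\,\upsilon(|Z_k(x)\cdot e|/r_k)\big]\Big|\\
\le C\ep+C\avg_{x\in B}\Prob\big(|Z_k(x)\cdot e|<\ep|Z_k(x)|\big).
\end{multline*}
The average over $e$ of the last probability is at most $\ep$, which proves the lemma.
\end{proof}

\subsection{Nearby ancestors}

For $K\ge k_0$, let $H_K=\sum_{k\le K}1/k$ and $w_k=1/(kH_K)$, so that $\sum_{k\le K}w_k=1$. Choose $\zeta\le\ep^2/4$ so small that $4\pi e^{4/\ep}\zeta^\ep\le1/2$. Fix $h\in C_c^\infty(0,\infty)$ with $0\le h\le1$ and $h=1$ on $[\zeta,1/\zeta]$.

\begin{lemma}\label{lem:near}
For $n\ge K$, any $x$, and any $\cF_{n-K}$-measurable test function $g$,
\begin{equation}\label{eq:near}
\Big|\E\Big[g'(F_n(x))\sum_{k\le K}w_k\,\chi_k(Z_k(x))\,h(\xi_k(x))\Big]\Big|\le\frac{C\|h'\|_2}{\ep^6\sqrt{H_K}} .
\end{equation}
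Moreover,
\begin{equation}\label{eq:hloss}
\Big\langle\,\E\sum_{k\le K}w_k\big(1-h(\xi_k(x))\big)\Big\rangle\le C\ep+\frac{1+H_{k_0}}{H_K}.
\end{equation}
\end{lemma}

\begin{proof}
Take $x=0$ and let $R$ lie beyond the support of $h$. For each $k\le K$, consider the finitely many points of $\Pi_{n+1-k}$ with $|y|\le r_k/\ep$ and $\xi\le R$. Given their positions, all other points and $\Sigma$, their waiting times are independent and uniform on $(0,R]$. The quantity $F_n(0)$ is a Lipschitz function of these waiting times. Its partial derivative is $1$ for a point of the optimal path and $0$ for any other point. Integration by parts therefore shows that the expectation in \eqref{eq:near} equals $-\E[g(F_n(0))M]$, where
\[
M=\sum_{k\le K}w_k\sum_{(y,\xi)\in\Pi_{n+1-k}}\chi_k(y)\,h'(\xi).
\]
Since $\int h'=0$, the variable $M$ is centred, and
\[
\E M^2\le\sum_{k\le K}w_k^2\,\pi(r_k/\ep)^2\,\|h'\|_2^2=\frac{\pi\|h'\|_2^2}{\ep^{12}H_K}.
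\]
This proves \eqref{eq:near}. It is here that dimension two is used: a disc of radius $\sqrt k$ has area of order $k$, and $\sum1/k$ diverges.

For \eqref{eq:hloss}, let $N_k=\sum_{i\le k}(1-h(\xi_i(0)))$, with $k\ge k_0$. Suppose that $T_{n-k}$ is flat at $0$ and $m_k(0)\le k/\ep$. By \eqref{eq:s}, the optimal $k$-path costs at most $4k/\ep$. So at most $\ep k$ of its waiting times exceed $1/\zeta$.

Next, compute as in \eqref{eq:count} with $\beta=1$. The expected number of $k$-paths from a given point, with cost at most $4k/\ep$ and at least $\ep k$ waiting times below $\zeta$, is at most
\[
e^{4k/\ep}\,2^k\,(2\pi)^k\,\zeta^{\ep k}\le2^{-k}.
\]
With \eqref{eq:m} and Lemma \ref{lem:flat}(c), this gives $\av{\E N_k}\le C\ep k$ for $k\ge k_0$. Finally, summation by parts shows that the sum in \eqref{eq:hloss} equals
\[
\frac1{H_K}\Big(\frac{N_K}{K}+\sum_{k<K}\frac{N_k}{k(k+1)}\Big).
\]
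We conclude by using $N_k\le k$ for $k<k_0$ and for $k=K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:smooth}}

Choose $K$ so large that the right sides of \eqref{eq:near} and \eqref{eq:hloss} are at most $C\ep$. For $n\ge K$, define
\[
Y(t)=\avg_{x\in Q_L}\E_\Sigma\,\varphi'(F_n(x)-t),\qquad\bar Y(t)=\E[Y(t)\mid\cF_{n-K}].
\]

\emph{The conditional mean is small.} Let $g(a)=\int\operatorname{sign}(\bar Y(t))\,\varphi(a-t)\,dt$. This is an $\cF_{n-K}$-measurable test function, and
\[
\E\|\bar Y\|_1=\avg_{x\in Q_L}\E\,g'(F_n(x)).
\]
By \eqref{eq:partition},
\[
0\le1-\sum_kw_ku_k(Z_k)-\sum_kw_k\chi_k(Z_k)h(\xi_k)\le2\ep+\sum_kw_k(1-h(\xi_k)).
\]
We use this to split $\E\,g'(F_n(x))$ into the two sums and an error. Lemma \ref{lem:near} controls the second sum and the error.

In the first sum, the terms $k<k_0$ have total weight at most $H_{k_0}/H_K\le C\ep$. For $k\ge k_0$, the average over $x\in Q_L$ equals, up to $O(\sqrt K/L)$, the average over $x_0\in Q_L$ of the averages over $|x-x_0|\le\sqrt k$. We apply Lemma \ref{lem:far} when $T_{n-k}$ is flat at $x_0$, and Lemma \ref{lem:flat}(c) to bound the probability that it is not. Altogether,
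\[
\limsup_{L\to\infty}\av{\E\|\bar Y\|_1}\le C\ep .
\]

\emph{The fluctuation is small.} Let $F^R(x)$ be the minimum \eqref{eq:dual}, for $k=K$, restricted to endpoints with $s\le R$. If there is no such endpoint, set $F^R(x)=+\infty$ and $\varphi'(F^R(x)-t)=0$. By \eqref{eq:m} and \eqref{eq:s}, we can fix $R$ so that $\av{\Prob(F^R(x)\ne F_n(x))}\le2\ep$. Define $Y^R$ and $\bar Y^R$ using $F^R$. Then $\av{\E\|Y-Y^R\|_1}\le4\ep$, and the same holds for $\bar Y-\bar Y^R$.

Given $\cF_{n-K}$, the functions $\E_\Sigma\,\varphi'(F^R(x)-\cdot)$ are independent at points more than $2R$ apart. Hence
\[
\E\|Y^R-\bar Y^R\|_2^2\le4\pi R^2\,\|\varphi'\|_2^2\,L^{-2}.
\]
When finite, $F^R(x)$ lies in $[T_{n-K}(x),T_{n-K}(x)+2R]$. So, for large $L$, both $Y^R$ and $\bar Y^R$ are supported in an interval of length $3L$. By the Cauchy--Schwarz inequality, $\E\|Y^R-\bar Y^R\|_1\to0$ as $L\to\infty$, uniformly in $n$.

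Thus $\limsup_L\av{\E\|Y\|_1}\le C\ep$, and $\ep$ was arbitrary. \qed

\section{Consequences}\label{sec:cons}

\subsection{Local statistics do not oscillate}

Let $Q$ be a centred square. An \emph{observable} is a function $G$ of a $1$-Lipschitz function $u$ on $Q$, which is continuous for the uniform norm and vanishes when $|u(0)|\ge M$, for some $M$. Its average over a patch at time $t$ is
\[
X_L(t)=\avg_{x\in Q_L}\ \sum_{n\ge1}G\big(t_n(x+\cdot)-t\big).
\]

\begin{proposition}\label{prop:obs}
Let $G\ge0$ be an observable such that $\int G(u-t)\,dt\in[\gamma_-,\gamma_+]$ for all $u$. Let $I=[\gamma_-/(\theta+\kappa),\ \gamma_+/(\theta+\kappa)]$. Then
\[
\lim_{L\to\infty}\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E\,\dist(X_L(t),I)\,dt=0 .
\]
Consequently, the time average of $\dist\big(\E\sum_nG(t_n-t),\,I\big)$ tends to $0$.
\end{proposition}

\begin{proof}
\emph{Invariance under time shifts.} For an observable $G$ of any sign, put $\Phi_{n,L}(t)=\avg_{x\in Q_L}G(T_n(x+\cdot)-t)$. We claim that, for each $a\in\R$,
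\begin{equation}\label{eq:shift}
\lim_{L\to\infty}\av{\E\|\Phi_{n,L}(\cdot+a)-\Phi_{n,L}\|_1}=0 .
\end{equation}
This property is preserved by linear combinations, and by limits in the norm $\sup_u\int|G(u-t)|\,dt$.

The set $\{u:|u(0)|\le M+1\}$ is compact. By the Stone--Weierstrass theorem, $G$ is a uniform limit on it of polynomials in point values of $u$. After multiplication by a smooth cutoff in $u(0)$, we see that it suffices to treat products $P(u)=\prod_{i\le j}\varphi_i(u(z_i))$ with $\varphi_i\in C_c^\infty(\R)$. It even suffices to treat their mollifications $G(u)=\int\varphi(r)P(u-r)\,dr$, with $\varphi\in C_c^\infty(\R)$. Now
\[
P(u)=\int\prod_i\varphi_i'(-s_i)\ \mathbf 1\big\{\min_i\,[s_i+u(z_i)]>0\big\}\,ds_1\cdots ds_j .
\]
For the mollified observable, this gives
\[
\Phi_{n,L}''(t)=\int\prod_i\varphi_i'(-s_i)\ \avg_{x\in Q_L}\varphi'(F_n(x)-t)\ ds_1\cdots ds_j ,
\]
where $F_n$ is built from $\Sigma=\{(z_i,s_i)\}_{i\le j}$. By Proposition \ref{prop:smooth} and dominated convergence, $\av{\E\|\Phi_{n,L}''\|_1}\to0$. The norms $\|\Phi_{n,L}\|_1$ are uniformly bounded, and $\|\Phi'\|_1\le2\|\Phi\|_1/A+A\|\Phi''\|_1$ for all $A>0$. Hence $\av{\E\|\Phi_{n,L}'\|_1}\to0$, which proves \eqref{eq:shift}.

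\emph{Averaging over a time window.} We have $X_L(t)=\sum_n\Phi_{n,L}(t-(n-1)\theta)$, and at most $\tau/\theta+O(1)$ terms contribute up to time $\tau$. So \eqref{eq:shift} allows us to replace $X_L(t)$ by its average over $[t,t+S]$, for any fixed $S$. By convexity of $\dist(\cdot,I)$ and translation invariance, it then suffices to show that
\[
\lim_{S\to\infty}\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E\,\dist\Big(\frac1S\int_t^{t+S}\sum_nG(t_n-t')\,dt',\ I\Big)\,dt=0 .
\]
In the rest of the proof, constants may depend on $\theta$ and $G$.

Let $N(t)$ be the number of onsets at the origin in $[t,t+S]$. Onsets are at least $\theta$ apart, so the inner integral lies between $\gamma_-N(t)-C$ and $\gamma_+N(t)+C$. It remains to compare $N(t)$ with $k=\lfloor S/(\theta+\kappa)\rfloor$.

Put $\Delta_n=t_n(0)-t_{n-1}(0)$. For $t\in(t_{n-1}(0),t_n(0)]$ we have $|N(t)-k|\le1+|t_{n+k}(0)-t-S|/\theta$. Since also $N(t)\le1+S/\theta$, this gives, for $S\ge1$,
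\[
\frac{|N(t)-k|}{S}\le CV_n,\qquad V_n=\min\Big(1,\frac{1+\Delta_n+|T_{n+k}(0)-T_n(0)-k\kappa|}{S}\Big).
\]
The upper limit of the time average of $\E|N(t)-k|/S$ is thus at most $C\av{\E[\Delta_nV_n]}$. By \eqref{eq:incr} and the Cauchy--Schwarz inequality, this is at most $C\av{\E V_n}^{1/2}$. It tends to $0$ as $S\to\infty$, by Lemma \ref{lem:flat}(b).

The last assertion follows from Jensen's inequality, since $\E X_L(t)=\E\sum_nG(t_n-t)$ for every $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rhythm}]
Bound the indicator of $\{-b\le u(0)\le0\}$ above and below by nonnegative, continuous, compactly supported functions of $u(0)$, with integrals arbitrarily close to $b$. Apply Proposition \ref{prop:obs} to both.
\end{proof}

\subsection{Unbounded regions disappear}

We use a theorem of K\"ohler-Schindler and Tassion \cite[Theorem 1]{kst}, with aspect ratio $3$. It provides an increasing homeomorphism $\psi$ of $[0,1]$ with the following property. Consider any positively associated bond percolation on $\mathbb Z^2$ which is invariant under the symmetries of the lattice. If a $2N\times6N$ rectangle is crossed the short way with probability $q$, then it is crossed the long way with probability at least $\psi(q)$.

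\begin{lemma}\label{lem:perc}
$\displaystyle\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Prob(\cC_t\text{ is unbounded})\,dt=0$.
\end{lemma}

\begin{proof}
Fix $n$ and a level $a$. Declare an edge of $\mathbb Z^2$ open if $T_n\le a$ at its midpoint. Otherwise declare its dual edge open. Adding points to the layers lowers $T_n$. By the Harris--FKG inequality for Poisson processes \cite{last}, both percolations are therefore positively associated. They are also invariant and ergodic.

For each $N$, duality shows that one of the two crosses a $2N\times6N$ rectangle the short way, in one of the two orientations, with probability at least $1/2$. That one has a circuit in a square annulus of inner side $2N$ and outer side $6N$ with probability at least $\psi(1/2)^4$. For one of the two percolations this happens for infinitely many $N$. With positive probability it then has circuits around every bounded set, and by ergodicity it has them almost surely.

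Let $a_n\in[-\infty,\infty]$ be the infimum of the levels $a$ for which the primal percolation has this property. For $a>a_n$, the origin is almost surely surrounded by a circuit on which $T_n\le a+1/2$. For $a<a_n$, it is almost surely surrounded by a circuit on which $T_n\ge a-1/2$.

An unbounded connected set containing the origin meets all these circuits. If $T_n$ varies by at most $b$ on such a set, then $a_n$ is finite and $|T_n(0)-a_n|\le b+1$. The origin spends a time $b$ in its $n$-th burst, so
\[
\int_0^\tau\Prob(\cC_t\text{ is unbounded})\,dt\le b\sum_{n\le1+\tau/\theta}\ \sup_{a\in\R}\Prob(|T_n(0)-a|\le b+1).
\]
Take a nonnegative $\varphi\in C_c^\infty(\R)$ equal to $1$ on $[-b-1,b+1]$. For every $L$, the supremum is at most
\[
\E\sup_a\avg_{x\in Q_L}\varphi(T_n(x)-a)\le\E\int\Big|\avg_{x\in Q_L}\varphi'(T_n(x)-t)\Big|\,dt .
\]
Proposition \ref{prop:smooth} completes the proof.
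\end{proof}

\subsection{Regions of every size remain}

\begin{lemma}\label{lem:hex}
Let $u$ be a function on a square box of a square grid, whose values at neighbouring vertices differ by at most $w>0$. Then two opposite sides of the box are joined by a grid path on which $u$ varies by at most $4w$.
\end{lemma}

\begin{proof}
Add to each face its north-east diagonal. Along any edge of this triangulation, $\lfloor u/2w\rfloor$ changes by at most $1$. Colour the vertices by the parity of this integer. By the Hex theorem \cite{gale}, a path of one colour joins two opposite sides. On this path $\lfloor u/2w\rfloor$ is constant. Replace each diagonal step by two grid steps. The value at each added vertex is within $w$ of a value on the path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Fix $L\ge b$. For a $1$-Lipschitz function $u$ on $Q_L$, let
\[
d(u)=\inf_\Gamma\max_\Gamma|u+b/2|,\qquad G(u)=\big(1-4d(u)/b\big)^+ ,
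\]
where $\Gamma$ runs over the polygonal paths in $Q_L$ that join two opposite sides. The map $d$ is $1$-Lipschitz for the uniform norm, and $G$ is an observable. Lemma \ref{lem:hex}, applied to finer and finer grids, gives $\min_td(u-t)=0$. Hence
\[
\int G(u-t)\,dt\ge b/4\qquad\text{for every }u.
\]

Suppose that $G(t_n-t)>0$. Then $|t_n-t+b/2|<b/4$ along some crossing path. The $b/4$-neighbourhood of this path lies in the $n$-th band of $\cA_t$. It is connected, its diameter is at least $L$, and its area is at least $bL/2$. Its intersection with $Q_L$ has area at least $bL/4$. Different values of $n$ give disjoint sets. By translation invariance and $G\le1$,
\[
\Prob\big(\diam\cC_t\ge L,\ |\cC_t|\ge bL/2\big)\ge\frac{bL/4}{L^2}\ \E\sum_nG(t_n-t).
\]
By Proposition \ref{prop:obs}, the right side is at least
\[
\frac b{4L}\cdot\frac{b/4}{\theta+\kappa}=\frac{\rho b}{16L},
\]
up to a bounded error whose absolute value tends to $0$ in time average.

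We now have countably many bounded nonnegative functions of $t$ whose time averages tend to $0$. They are these errors, for rational $L\ge b$; the probability in Lemma \ref{lem:perc}; and $|\Prob(0\in\cA_t)-\rho|$, by Theorem \ref{thm:rhythm}. Apply the Koopman--von Neumann lemma to a convergent series of positive multiples of them. It shows that they all tend to $0$ along one set $\mathcal T$ of density one.

This gives (i) and (ii). Subtracting the probability in (ii) gives (iii) for rational $L$ and for $S=bL/2$. Monotonicity extends it to all $L$ and $S$. Restoring units replaces the length $b$ by $cb$. The last assertion follows from Fatou's lemma, since $\int^\infty dS/S=\infty$.
\end{proof}

\subsection{One dimension}

\begin{proof}[Proof of Proposition \ref{prop:1d}]
Take $c=1$. Cut the line into blocks, each made of an interval $J'$ of length $b$ followed by an interval $J$ of length $3b$. Call a block \emph{closed} for cycle $n$ if $\Pi_n$ has a point $(y',\xi')$ in $J'\times(0,b]$ and no point in $J\times(0,10b]$. Blocks are closed independently, with a fixed positive probability.

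In a closed block, every $y\in J$ satisfies $T_{n-1}(y')+\xi'+|y-y'|\le T_{n-1}(y)+9b$. So no kick located in $J$ contributes to $T_n$. On $J$, the function $T_n$ is then the minimum of two affine functions of slopes $\pm1$, and it varies by at least $3b/2$. No band of cycle $n$ can contain $J$.

A component containing $0$ with diameter at least $L$ contains $[0,L/2]$ or $[-L/2,0]$. The probability that one of these intervals contains no closed block is at most $Ce^{-L/C}$. Multiply by the burst duration $b$ and sum over $n\le1+\tau/\theta$.
\end{proof}

\section{Discussion}

In this model, the cycle of bursting and recovery is enough to make the connected regions of activity critical. The cholinergic coupling enters through the speed $c$. It sets the unit of length and the density $\rho$, but it has no critical value as long as waves propagate reliably. The contrast between Theorem \ref{thm:crit} and Proposition \ref{prop:1d} supports the suggestion of \cite{cessac} that one-dimensional simulations can miss the phenomenon. Theorem \ref{thm:rhythm} also shows that, in the plane, the initial synchrony does not survive at large scales and long times.

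\subsection{Robustness}

In \cite{cessac}, neighbouring cells prolong each other's bursts. Suppose that burst durations vary in any way between $b$ and $\theta$, without changing the onsets. The bursting set then lies between the sets $\cA_t$ defined with $b$ and with $\theta$, so parts (ii) and (iii) of Theorem \ref{thm:crit} still hold, with the bounds given there for $b$.

Lemma \ref{lem:hex} is deterministic and applies to trajectories of the conductance-based lattice model. If all cells of a box burst for at least a time $b$, and the onsets of neighbours differ by at most $w<b/4$, then a chain of simultaneously bursting cells crosses the box for a time at least $b-4w$. In contrast, our proof that the phase is lost uses Lemma \ref{lem:lorentz}, and hence the isotropic speed and the constant initiation rate.

\subsection{Open questions}

We have proved a lower bound on the tail, and no exponent. Scaling theory \cite{kondev} suggests a true power law. We have not shown that the laws of $\diam\cC_t$ are tight as $t\to\infty$, and the proof gives no useful rate of convergence.

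Our results concern the connected regions seen in a snapshot of the retina. They do not concern the total number of cells recruited by one initiation, which is the wave size used in \cite{cessac}. It would be interesting to measure the snapshot distribution in wide-field recordings at several ages.

Finally, a relative refractory period and conduction block, which dominate regime II of \cite{cessac}, are absent here. Block can create spiral waves, around which bursts can no longer be numbered consistently. We expect the distance between such defects to cut off the range of scales described by Theorem \ref{thm:crit}.

\begin{thebibliography}{99}
\bibitem{almeida} R.~A.~L. Almeida, T.~J. Oliveira, J.~J. Arenzon, L.~F. Cugliandolo. Universal coarsening and giant-cluster formation in growing interfaces. arXiv:2601.14025.
\bibitem{bollobas} B. Bollob\'as, G. Brightwell. Box-spaces and random partial orders. \emph{Trans. Amer. Math. Soc.} 324 (1991).
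\bibitem{bonachela} J.~A. Bonachela, S. de Franciscis, J.~J. Torres, M.~A. Mu\~noz. Self-organization without conservation: are neuronal avalanches generically critical? \emph{J. Stat. Mech.} (2010). arXiv:1001.3256.
\bibitem{cartwright} J.~H.~E. Cartwright, A.~G. Checa, B. Escribano, C.~I. Sainz-D\'iaz. Crystal growth as an excitable medium. arXiv:1207.4049.
\bibitem{cessac} B. Cessac, D. Matzakou-Karvouniari. The non linear dynamics of retinal waves. arXiv:2308.12579.
\bibitem{chialvo} D.~R. Chialvo, G.~A. Cecchi, M.~O. Magnasco. Noise-induced memory in extended excitable systems. \emph{Phys. Rev. E} 61 (2000).
\bibitem{dembin} B. Dembin, D. Elboim, D. Hadas, R. Peled. Minimal surfaces in random environment. arXiv:2401.06768.
\bibitem{gale} D. Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{Amer. Math. Monthly} 86 (1979).
\bibitem{grinstein} G. Grinstein, D. Mukamel, R. Seidin, C.~H. Bennett. Temporally periodic phases and kinetic roughening. \emph{Phys. Rev. Lett.} 70 (1993).
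\bibitem{hennig} M.~H. Hennig, C. Adams, D. Willshaw, E. Sernagor. Early-stage waves in the retinal network emerge close to a critical state transition between local and global functional connectivity. \emph{J. Neurosci.} 29 (2009).
\bibitem{jahnel} B. Jahnel, J. K\"oppl. On the long-time behaviour of reversible interacting particle systems in one and two dimensions. Preprint (2023).
\bibitem{kst} L. K\"ohler-Schindler, V. Tassion. Crossing probabilities for planar percolation. \emph{Duke Math. J.} 172 (2023). arXiv:2011.04618.
\bibitem{kondev} J. Kondev, C.~L. Henley. Geometrical exponents of contour loops on random Gaussian surfaces. \emph{Phys. Rev. Lett.} 74 (1995).
\bibitem{lansdell} B. Lansdell, K. Ford, J.~N. Kutz. A reaction-diffusion model of cholinergic retinal waves. \emph{PLoS Comput. Biol.} 10 (2014).
\bibitem{last} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press (2017).
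\bibitem{mermin} N.~D. Mermin, H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. \emph{Phys. Rev. Lett.} 17 (1966).
\bibitem{mountford} T.~S. Mountford. A coupling of infinite particle systems. \emph{J. Math. Kyoto Univ.} 35 (1995).
\bibitem{newman} C.~M. Newman, M.~S.~T. Piza. Divergence of shape fluctuations in two dimensions. \emph{Ann. Probab.} 23 (1995).
\bibitem{prahofer} M. Pr\"ahofer, H. Spohn. Statistical self-similarity of one-dimensional growth processes. \emph{Physica A} 279 (2000).
\bibitem{sornette} D. Sornette. Sweeping of an instability: an alternative to self-organized criticality to get powerlaws without parameter tuning. \emph{J. Phys. I France} 4 (1994).
\bibitem{wehr} J. Wehr, M. Aizenman. Fluctuations of extensive functions of quenched random couplings. \emph{J. Stat. Phys.} 60 (1990).
\bibitem{zheng} J.-J. Zheng, S. Lee, Z.~J. Zhou. A developmental switch in the excitability and function of the starburst network in the mammalian retina. \emph{Neuron} 44 (2004).
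\end{thebibliography}
\end{document}
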